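# Profile likelihoods as confidence distributions – with more parameters than observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The normalized profile likelihood is known to be an asymptotic confidence distribution when the number $p$ of parameters is fixed. We bound its coverage error by $C\sqrt{p/n}$ under dimension-free regularity conditions. For each fixed $k$, a jackknife shift of order $k$ keeps it valid and efficient for $p=o(n^{2-1/k})$. The conditions hold automatically, with universal constants, in every log-concave natural exponential family. In these families the modified profile likelihood is valid for $p=o(n^{3/2})$. All of these ranges are sharp.

*AMS subject classifications:* primary 62F12, 62F25; secondary 62E17.

*Keywords and phrases:* confidence distribution, profile likelihood, nuisance parameters, jackknife, log-concavity.

## 1. Introduction and the problem

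A confidence distribution (CD) for a real parameter $\theta$ is a distribution function $G$, built from the data, such that $G(\theta_0)$ is uniform on $(0,1)$ under the true value $\theta_0$. If this holds only in the limit, $G$ is an asymptotic CD (aCD). Singh, Xie and Strawderman [19, Theorem 4.1] showed that the profile likelihood, scaled to unit area, is the density of an aCD. Their theorem keeps the number of parameters fixed, assumes that the maximum likelihood estimator (MLE) is asymptotically normal, and gives no rate. We ask how large the error is, and how many nuisance parameters can be allowed.

**Definition 1.1.** The coverage error of a data-dependent distribution function $G$ is
$$\operatorname{err}(G)=\sup_{0<\alpha<1}\big|P\{G(\theta_0)\le\alpha\}-\alpha\big|.$$

Let $X_1,\dots,X_n$ be independent with density $f_\eta$, where $\eta$ lies in an open set $\mathcal E\subset\mathbb R^p$, and let $\theta=s(\eta)$. Both $f_\eta$ and $s$ are continuous in $\eta$. Write $\hat\eta$ for the MLE, $\hat\theta=s(\hat\eta)$, and
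$$\ell_n(\theta)=\sup_{s(\eta)=\theta}\sum_{i=1}^n\log f_\eta(X_i),\qquad G_n(y)=\frac{\int_{-\infty}^y e^{\ell_n(\theta)}d\theta}{\int_{-\infty}^{\infty} e^{\ell_n(\theta)}d\theta}.$$
On samples where they are undefined, estimators are set to $0$ and distribution functions to $\Phi$.

**Definition 1.2.** Fix $k\ge1$. For each $j\le k$, split the sample into $j$ blocks whose sizes differ by at most one. Let $\bar\theta_j$ be the average of the block MLEs of $\theta$, weighted by block size. The recentered profile CD of order $k$ is
$$G_n^{(k)}(y)=G_n(y+\hat\theta-\hat\theta^{(k)}),\qquad \hat\theta^{(k)}=\sum_{j=1}^k(-1)^{j-1}\binom kj\bar\theta_j .$$
In particular, $G_n^{(1)}=G_n$.

**Example 1.1.** (*Log-concave families*) Let $f$ be any log-concave probability density on $\mathbb R^p$. Put $f_\eta(x)=e^{\eta\cdot x-\Lambda(\eta)}f(x)$ on $\mathcal E=\{\Lambda<\infty\}$. For instance, $f$ may be uniform on a convex body, or a normal density truncated to a convex set. The coordinates need not be independent in any sense. When $\eta=(\theta,\lambda)$, the modified profile log-likelihood of Barndorff-Nielsen [3] and Cox and Reid [9] is
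$$\ell_n(\theta)+\tfrac12\log\det\Lambda_{\lambda\lambda}(\theta,\hat\lambda_\theta),$$
where $\hat\lambda_\theta$ is the constrained MLE. Normalizing its exponential gives a distribution function $G_n^M$.

For a natural parameter in these families, our results are as follows. The constants are universal, apart from their dependence on $k$.

| | Bound on the coverage error | Uniformly an aCD if and only if |
|---|---|---|
| $G_n$ | $C\sqrt{p/n}$ | $p=o(n)$ |
| $G_n^M$ | $C(n^{-1/2}+p\,n^{-3/2})$ | $p=o(n^{3/2})$ |
| $G_n^{(k)}$ | $C_k\{n^{-1/2}+\sqrt p/n+\sqrt n(\sqrt p/n)^k\}$ | $p=o(n^{2-1/k})$ |

Section 2 proves the bounds for $G_n$ and $G_n^{(k)}$ in general smooth models, with nonlinear $s$. Section 3 treats log-concave families and $G_n^M$. Section 4 proves sharpness.

Among earlier work, Cheng and Kosorok [8] obtain rates for the normalized profile likelihood in a fixed semiparametric model. In growing dimension, Portnoy [17] proves normality of the MLE in exponential families when $p^2/n\to0$. The profile likelihood results of Andresen and Spokoiny [1] and Tang and Reid [20] also take $p$ to be a fractional power of $n$. So does the Bernstein–von Mises theorem of Katsevich [13], which covers log-concave families. With bias correction, Lin et al. [16] reach $p\ll n^{2/3}$, and Koltchinskii and Li [14] reach $p\le n^\alpha$ for any $\alpha<1$.

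Those high-dimensional results measure derivatives in weaker norms than ours, so they cover some models that we do not. Our stronger norm allows $p\gg n$, and in log-concave families it imposes no restriction. The latter fact rests on a cumulant inequality of Bizeul, Klartag and Lehec [4]. Ranges with $p$ of order $n$ or larger are known for stratified and panel models, through their special structure; see Sartori [18], Dhaene and Jochmans [10], and Fernández-Val and Weidner [12].

Several devices below are borrowed. Definition 1.2 is a split-sample jackknife of the kind used in [10]. Bounding bias through finite differences is a theme of the work surveyed in [14]. Adding one observation at a time goes back to Lindeberg, and controlling a covariance matrix along a martingale is the central idea of Eldan [11]. For third derivatives, our norm is the one in the strong self-concordance of Laddha, Lee and Vempala [15].

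## 2. Profile likelihood CDs with many nuisance parameters

For a tensor $T$, let $|T|$ be the square root of the sum of its squared entries. For a symmetric tensor of order at least two, put
$$\|T\|=\sup_{|u|=1}|T[u]|,$$
where $T[u]$ is the contraction of one index with $u$. For matrices this is the operator norm. Contracting one index of a tensor $S$ with one index of $T$ gives a tensor of norm at most $|S|\,\|T\|$. For random quantities, $\|Y\|_q=(E|Y|^q)^{1/q}$.

Choose affine coordinates in which the true $\eta$ is $0$ and the Fisher information of one observation is $I$. Scale $\theta$ so that $e=\nabla s(0)$ is a unit vector. Coverage errors are unaffected. Put
$$l(\eta)=\log\frac{f_\eta(X)}{f_0(X)},\qquad L=El,\qquad \zeta=l-L,\qquad J=-D^2L.$$
A subscript $i$ on $l$ or $\zeta$ refers to $X_i$, and $\bar l_m=m^{-1}\sum_{i\le m}l_i$. For a constant $\rho\in(0,\frac12]$, let
$$U=\{\eta:\ \max_i|\eta_i|\le\rho,\ \ \|J(\eta)-I\|\le\rho,\ \ |\nabla s(\eta)-e|\le\rho\},$$
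and let $U^+$ be its open Euclidean $\rho$-neighborhood. We make three assumptions, with constants $K_1,K_2,\dots$.

(i) $U^+\subset\mathcal E$, and $l$ is smooth and integrable there. Also $\nabla L(0)=0$ and $\operatorname{Cov}\nabla l(0)=J(0)=I$. For all integers $r,q\ge2$,
$$\Big\|\sup_{U^+}\|D^rl\|\Big\|_q\le K_{r+q},\qquad \sup_{\eta\in U,\,|u|=1}\|u\cdot\nabla\zeta(\eta)\|_q\le K_q .$$

(ii) $s$ is smooth on $U^+$, with $|D^rs|\le K_r$ there for all $r\ge1$.

(iii) For $n/(2k)\le m\le n$, the following holds outside an event of probability at most $\inf_rK_rm^{-r}$. Every $a\in U$ with $\nabla\bar l_m(a)=0$ and $D^2\bar l_m(a)\preceq-I/2$ satisfies
$$\bar l_m(a)-\bar l_m(\eta)\ge\rho\big\{\min(1,|\eta-a|^2)+\log\big(1+|s(\eta)-s(a)|^2\big)\big\},\qquad\eta\in\mathcal E. \tag{2.1}$$

For fixed $p$, (i) and (ii) are local conditions of Cramér type. Condition (iii) plays the part of the tail conditions in [19]. It does not assert that such a point $a$ exists. Write
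$$\delta=\frac{\sqrt p}{n},\qquad \varepsilon=\frac1{\sqrt n}+\delta,\qquad r_k=\varepsilon+\sqrt n\,\delta^k,\qquad W=\frac1{\sqrt n}\sum_{i=1}^n e\cdot\nabla l_i(0).$$

**Theorem 2.1.** *Under (i)–(iii),*
$$\operatorname{err}(G_n^{(k)})\le Cr_k,\qquad E\sup_y\big|G_n^{(k)}(y)-\Phi\big(\sqrt n(y-\theta_0)-W\big)\big|\le Cr_k,$$
*where $C$ depends only on $k$, $\rho$ and $(K_r)$. In particular, $\operatorname{err}(G_n)\le 3C\sqrt{p/n}$.*

The distance from $\hat\eta$ to the truth is typically $\sqrt{p/n}$, which may tend to infinity. We therefore do not expand the likelihood about the true value. Instead we add the observations one at a time, each of which moves the maximizer by about $\delta$.

### 2.1. Conventions

We may assume that $n$ is large and $r_k\le1$, so that $\delta\le n^{-1/(2k)}$. The lemmas use only the weaker bound
$$\delta\le n^{-\gamma},\qquad\gamma=1/(4k),\tag{2.2}$$
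which remains true when $n$ is replaced by a block size. Put $\tau=n^{\gamma/2}$ and $R=16k^2$. Then $p\le n^2$ and
$$(\tau\delta)^R\le n^{-2k}\le(\delta/n)^k .$$
Constants may depend on $k$, $\rho$, $(K_r)$ and the order of a moment.

An event is *negligible* if its probability is $O(n^{-r})$ for every $r$. Write $Y\prec x$ if there is a negligible event $N$ with $\|Y1_{N^c}\|_q\le C_qx$ for all $q$. Let $Y^{[i]}$ be $Y$ recomputed with $X_i$ replaced by an independent copy. Call $Y$ *$x$-stable* if
$$Y\prec x\quad\text{and}\quad Y-Y^{[i]}\prec x/\sqrt n\quad\text{for all }i.$$
By Hölder's inequality, the product of an $x$-stable and an $x'$-stable statistic is $xx'$-stable. The statistic $W$ is $1$-stable.

We use three known inequalities.

* (Burkholder [6].) For martingale differences $Y_i$ in a Hilbert space and $q\ge2$, $\|\sum Y_i\|_q\le C_q(\sum\|Y_i\|_q^2)^{1/2}$.
* (Tropp [21].) Let $Y_i$ be symmetric $p\times p$ martingale differences with $\|Y_i\|\le b$ and $\sum\|E(Y_i^2\mid\text{past})\|\le v$. Then $P\{\max_j\|\sum_{i\le j}Y_i\|\ge x\}\le2p\exp\{-x^2/(2v+2bx/3)\}$.
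* (Chen and Shao [7].) Let $W=\sum g_i$, where the $g_i=g_i(X_i)$ are centered with total variance one. For any statistic $\Delta$, and statistics $\Delta_i$ not involving $X_i$,
$$\sup_x|P(W+\Delta\le x)-\Phi(x)|\le C\sum E|g_i|^3+E|W\Delta|+\sum E|g_i(\Delta-\Delta_i)|.$$

Suppose that $\Delta$ is $r_k$-stable. Truncate it at $\pm n$, which changes it only on a negligible event, and take $\Delta_i=E(\Delta\mid X_j,\,j\ne i)$. The last inequality and Cauchy–Schwarz give
$$\sup_x|P(W+\Delta\le x)-\Phi(x)|\le Cr_k.\tag{2.3}$$

### 2.2. Adding a few observations

**Lemma 2.1.** *Let $\xi=\nabla\zeta(a)$ with $a\in U$. If $r\ge1$ indices of a fixed tensor $T$ are contracted with $\xi$, the result has $L^q$ norm at most $C_{r,q}\,p^{(r-1)/2}|T|$.*

*Proof.* Take $q$ even. By Minkowski's inequality, applied to the sum of squared entries, it suffices to treat a scalar result. The case $r=1$ is (i), and it gives $\|\xi\|_q\le C\sqrt p$. For $r\ge2$, let $\xi'$ be an independent copy of $\xi$. Then
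$$E\langle T,\xi^{\otimes r}\rangle^q\le|T|^q\,|E\xi^{\otimes rq}|=|T|^q\{E(\xi\cdot\xi')^{rq}\}^{1/2}\le C|T|^q\{E|\xi'|^{rq}\}^{1/2}\le C|T|^qp^{rq/4}.$$
Finally, $r/4\le(r-1)/2$. □

Let $B_i=1+\sum_{r=2}^{R+2}\sup_{U^+}\|D^r\zeta_i\|$, and put $K'=2EB_1+\max_{2\le r\le R+2}\sup_{U^+}\|D^rL\|$. For a smooth function $A$ on $U^+$, write $H=-D^2A(a)$. Call the pair $(A,a)$ *admissible* if
$$a\in U,\qquad\nabla A(a)=0,\qquad\|H-I\|\le\tfrac12,\qquad\sup_{U^+}\|D^rA\|\le K'\quad(2\le r\le R+2).$$
Call $X_i$ *tame at $a$* if $B_i\le\tau$ and $|\nabla\zeta_i(a)|\le\tau\sqrt p$. Failure to be tame is negligible, uniformly in $a\in U$.

Fix an admissible pair and $d\le k$. Let $\mathcal T$ be the event that $X_1,\dots,X_d$ are tame at $a$. For $t\in[0,1/n]^d$, put $A_t=A+\sum t_i\zeta_i$. On $\mathcal T$ we have $D^2A_t\preceq-I/4$ on the closed ball of radius $c_0=\min\{\rho/2,1/(8K')\}$ about $a$. By strong concavity, the maximizer $a(t)$ of $A_t$ on this ball satisfies
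$$|a(t)-a|\le4\sum t_i|\nabla\zeta_i(a)|\le4k\tau\delta<c_0.\tag{2.4}$$
Hence $a(t)$ is the only stationary point in the ball, and it is smooth in $t$. By the implicit function theorem, $a(t)$ is also defined near $t=0$ when $\mathcal T$ fails.

A *test function* is a map $h$ from $U^+$ to a Euclidean space of any dimension, with $|D^rh|\le C$ for $1\le r\le R$. Here the norm includes the output indices. Write $\varphi(t)=h(a(t))$ and $\varphi_\alpha=\partial^\alpha\varphi(0)$.

**Lemma 2.2.** *Let $h$ be a test function. Multi-indices below have $|\alpha|<R$.*

*(a) On $\mathcal T$, $\varphi(t)=\sum_{\alpha}t^\alpha\varphi_\alpha/\alpha!+O(n^{-2k})$.*

*(b) If all $\alpha_i\ge1$, then $\|\varphi_\alpha\|_q\le Cp^{(|\alpha|-d)/2}$.*

*(c) If some $\alpha_i=1$, then $E\varphi_\alpha=0$.*

*Proof.* Evaluate all derivatives at $a(t)$, and put $H_t=-D^2A_t$. Differentiating $\nabla A_t=0$ gives $\partial_ia=w_i$, where $w_i=H_t^{-1}\nabla\zeta_i$. Consequently
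$$\partial_iD^rh=D^{r+1}h[w_i],\qquad\partial_iD^r\zeta_j=D^{r+1}\zeta_j[w_i],$$
$$\partial_iD^rA_t=D^r\zeta_i+D^{r+1}A_t[w_i],\qquad\partial_iH_t^{-1}=H_t^{-1}\big(D^2\zeta_i+D^3A_t[w_i]\big)H_t^{-1}.$$
By induction, for $1\le|\alpha|\le R$, $\partial^\alpha\varphi(t)$ is a sum of boundedly many contractions indexed by rooted trees of the following kind.

* The root carries $D^jh$ if it has $j$ children.
* Any other vertex with $j$ children carries either $D^{j+1}\zeta_i$, or $D^{j+1}A_t$ with $j\ge2$. Thus the leaves are vectors $\nabla\zeta_i$.
* Every edge carries $H_t^{-1}$.
* Exactly $\alpha_i$ vertices involve $\zeta_i$, and no derivative has order above $R+1$.

Build the contraction from the root downward. Each new vertex is attached through one index. It therefore multiplies the norm by at most $C$ if it involves $A_t$, by $C|\nabla\zeta_i|$ if it is a leaf, and by $CB_i$ otherwise.

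On $\mathcal T$ we have $|\nabla\zeta_i(a(t))|\le2\tau\sqrt p$. So the derivatives of order $R$ are $O((\tau\sqrt p)^R)$, and the Taylor remainder is $O((\tau\delta)^R)$. This proves (a).

For (b), fix a tree and put $t=0$. Let $S$ be the set of those $i$ for which $\zeta_i$ occurs only at leaves. Delete these leaves and leave the corresponding indices free. For $i\notin S$, at most $\alpha_i-1$ leaves involve $\zeta_i$. The remaining tensor is independent of $(X_i)_{i\in S}$, and its norm is at most
$$C\prod_{i\notin S}B_i^{\alpha_i}\big(1+|\nabla\zeta_i(a)|\big)^{\alpha_i-1}.$$
This has $L^q$ norm at most $C\prod_{i\notin S}p^{(\alpha_i-1)/2}$. Now restore the deleted leaves, for one $i\in S$ at a time, and apply Lemma 2.1 conditionally.

For (c), each tree is linear in a derivative of $\zeta_i$ at $a$. That derivative is centered and independent of the other factors. □

Take $d=1$, and put $a^+=a(1/n)$ and $Z=1_{\mathcal T}\{h(a^+)-h(a)\}$. The Taylor term of order $r$ has $L^q$ norm $O(\delta^{r-1}/n)$, and $\mathcal T^c$ is negligible. Thus
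$$\big\|Z-n^{-1}Dh(a)[H^{-1}\nabla\zeta_1(a)]\big\|_q\le C\delta/n,\tag{2.5}$$
and so
$$|EZ|\le C\delta/n,\qquad\|Z\|_q\le C/n.\tag{2.6}$$

Let $H^+=-D^2A_{1/n}(a^+)$ and $|u|=1$. Then (2.6) also holds for $Z=1_{\mathcal T}(H^+-H)u$. Indeed, $h=D^2A[u]$ is a test function, and the only additional term is $n^{-1}1_{\mathcal T}D^2\zeta_1(a^+)u$. By the first bound in (2.4), this term is within $C\delta/n$ in $L^q$ of the centered vector $n^{-1}D^2\zeta_1(a)u$.

### 2.3. The path from the true value to the MLE

Put $L_j=L+n^{-1}\sum_{i\le j}\zeta_i$, so that $L_0=L$ and $L_n=\bar l_n$. Start with $a_0=0$, and let $\Omega_0$ be the sure event. Define
$$\Gamma_j=\Omega_{j-1}\cap\{X_j\text{ is tame at }a_{j-1}\}.$$
On $\Gamma_j$, let $a_j$ be the point $a^+$ obtained from $(L_{j-1},a_{j-1})$ by adding $X_j$. Put $H_j=-D^2L_j(a_j)$ and
$$\Omega_j=\Gamma_j\cap\{(L_j,a_j)\text{ is admissible}\}.$$

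**Lemma 2.3.** *For any non-random test function $h$, unit vector $u$ and $j\le n$,*
$$\|1_{\Gamma_j}\{h(a_j)-h(0)\}\|_q\le C\varepsilon,\qquad\|1_{\Gamma_j}(H_j-I)u\|_q\le C\varepsilon.\tag{2.7}$$
*Moreover, $\Omega_n^c$ is negligible.*

*Proof.* On $\Gamma_j$, $h(a_j)-h(0)$ is the sum over $i\le j$ of the increments $1_{\Gamma_i}\{h(a_i)-h(a_{i-1})\}$. Each satisfies (2.6) conditionally on the past. Their conditional means add up to $O(\delta)$. By Burkholder's inequality, the martingale part is $O(n^{-1/2})$ in $L^q$. The same argument applies to $H_ju$, and (2.7) follows.

We now check each way in which the path can stop. Failure of tameness is negligible. The derivative bounds on all the $L_j$ hold unless $\sum_{i\le n}B_i>2nEB_1$, which is negligible. Apply (2.7) to $\nabla s$ and to the $p$ coordinate functions. Since $\varepsilon\le2n^{-\gamma}$, Markov's inequality and a union bound show that a violation of the first or third constraint defining $U$ is negligible.

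It remains to control $H_j$ and $J(a_j)$ in operator norm. Let $N_j$ be either $1_{\Gamma_j}(H_j-H_{j-1})$ or $1_{\Gamma_j}\{J(a_j)-J(a_{j-1})\}$. By (2.4), and by (2.6) applied to $N_ju$ for every unit vector $u$,
$$\|N_j\|\le Cn^{-\gamma/2},\qquad\|E(N_j\mid\text{past})\|\le C\delta/n,\qquad\|E(N_j^2\mid\text{past})\|\le C/n^2.$$
The total drift is $O(\delta)$, hence less than $\rho/2$. Tropp's inequality gives
$$P\Big\{\max_j\Big\|\sum_{i\le j}N_i\Big\|>\rho\Big\}\le2p\exp(-cn^{\gamma/2}),$$
which completes the proof. □

By Lemma 2.3 and (iii), outside a negligible event $a_n$ is the unique MLE and satisfies (2.1). Put
$$\hat\sigma^2=\nabla s(\hat\eta)^{\top}\{-D^2\bar l_n(\hat\eta)\}^{-1}\nabla s(\hat\eta),\qquad\beta_n=E\big[1_{\Omega_n}\{s(a_n)-\theta_0\}\big].$$
Outside the same event, $1/6\le\hat\sigma^2\le9/2$.

**Lemma 2.4.** *For any non-random test function $h$, the following are $\varepsilon$-stable:*
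$$h(\hat\eta)-h(0),\qquad\hat\sigma^{-1}-1,\qquad\sqrt n(\hat\theta-\theta_0-\beta_n)-W.$$

*Proof.* These statistics are symmetric in the sample, so it suffices to replace $X_n$. That leaves the path up to time $n-1$ unchanged. The first claim now follows from (2.7) and (2.6).

Put $v_j=H_j^{-1}\nabla s(a_j)$. Then
$$v_j-e=H_j^{-1}\{\nabla s(a_j)-e-(H_j-I)e\}\prec\varepsilon,$$
$$v_n-v_{n-1}=H_n^{-1}\{\nabla s(a_n)-\nabla s(a_{n-1})-(H_n-H_{n-1})v_{n-1}\}\prec1/n.$$
The second bound uses (2.6) conditionally on $X_1,\dots,X_{n-1}$. Since $\hat\sigma^2=\nabla s(a_n)\cdot v_n$, the second claim follows.

For the third claim, (2.5) gives
$$s(a_n)-s(a_{n-1})-n^{-1}v_{n-1}\cdot\nabla\zeta_n(a_{n-1})\prec\delta/n.$$
Also,
$$v_{n-1}\cdot\nabla\zeta_n(a_{n-1})-e\cdot\nabla\zeta_n(0)=(v_{n-1}-e)\cdot\nabla\zeta_n(a_{n-1})+e\cdot\{\nabla\zeta_n(a_{n-1})-\nabla\zeta_n(0)\}.$$
The first term on the right is $\prec\varepsilon$, by (i) applied conditionally on the past. For the second, condition on $X_n$ and apply (2.7) to the test function $e\cdot\nabla\zeta_n/B_n$. This term is also $\prec\varepsilon$.

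Thus $\Delta=\sqrt n(\hat\theta-\theta_0)-W$ satisfies $\Delta-\Delta^{[i]}\prec\varepsilon/\sqrt n$. By (2.4), $|s(a_j)-\theta_0|\le Cn$ on $\Omega_j$. Truncating $\Delta$ at $\pm n^2$ therefore changes it only on a negligible event. The truncated statistic has mean $\sqrt n\beta_n+O(1/n)$, and its Doob martingale differences are $O(\varepsilon/\sqrt n)$ in $L^q$. Burkholder's inequality gives $\Delta-\sqrt n\beta_n\prec\varepsilon$. □

### 2.4. The bias

**Lemma 2.5.** *There are numbers $b_r$, not depending on the sample size, such that*
$$\beta_n=\sum_{r=1}^{k-1}\frac{b_r}{n^r}+O(\delta^k),\qquad|b_r|\le Cp^{r/2}.$$
*If $k\ge2$, then $b_1=\frac12E\varphi''(0)$, computed with $d=1$, $h=s$ and $(A,a)=(L,0)$.*

*Proof.* For an admissible pair and $1\le d\le k$, define
$$\mathcal D_d(A,a)=E\Big[1_{\mathcal T}\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}s\big(a(1_S/n)\big)\Big],$$
where $1_S$ is the indicator vector of $S$. Insert the expansion in Lemma 2.2(a). The alternating sum removes every term with some $\alpha_i=0$. By part (b) and Cauchy–Schwarz, dropping $1_{\mathcal T}$ from the remaining terms costs $O(n^{-2k})$. Part (c) then removes the terms with some $\alpha_i=1$. Hence
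$$\mathcal D_d(A,a)=\sum_{|\alpha|<R,\ \text{all }\alpha_i\ge2}\frac{E\varphi_\alpha}{\alpha!\,n^{|\alpha|}}+O(n^{-2k})=O\big((\delta/n)^d\big).\tag{2.8}$$

Let $\mu_j=E[1_{\Omega_j}\{s(a_j)-\theta_0\}]$, and let $\mu_j^{(d)}$ be its $d$th forward difference in $j$. We claim that, for $j+d\le n$,
$$\mu_j^{(d)}=E\big[1_{\Omega_j}\mathcal D_d(L_j,a_j)\big]+O(n^{-2k}).\tag{2.9}$$
To see this, form $a(t)$ from $(L_j,a_j)$ and $X_{j+1},\dots,X_{j+d}$. On $\Omega_n\cap\mathcal T$, for $i\le d$, the point $a_{j+i}$ is stationary for $L_{j+i}$ and lies within $c_0$ of $a_j$. It therefore equals $a(1_{\{1,\dots,i\}}/n)$. All integrands, after subtracting $\theta_0$ from $s$, are $O(n)$, so the negligible complementary event contributes $O(n^{-2k})$. By exchangeability, the expectation of the term indexed by $S$ depends only on $|S|$. This proves (2.9).

Newton's difference formula, with $\mu_0=0$, reads
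$$\mu_n=\sum_{d=1}^{k-1}\binom nd\mu_0^{(d)}+\sum_{j=0}^{n-k}\binom{n-1-j}{k-1}\mu_j^{(k)}.$$
The weights in the last sum add up to $\binom nk$. By (2.8) and (2.9),
$$\beta_n=\sum_{d=1}^{k-1}\binom nd\sum_{|\alpha|<R,\ \text{all }\alpha_i\ge2}\frac{E\varphi_\alpha}{\alpha!\,n^{|\alpha|}}+O(\delta^k).$$
Here $E\varphi_\alpha$ is computed at $(L,0)$ and does not involve $n$. Expand $\binom nd$ in powers of $n$. Each resulting power $n^{-r}$ has $r\ge|\alpha|-d\ge d$, so its coefficient is $O(p^{r/2})$ by Lemma 2.2(b). The terms with $r\ge k$ are $O(\delta^k)$. The only term with $r=1$ comes from $d=1$ and $\alpha=2$. □

### 2.5. Normalization and the proof of the theorem

**Lemma 2.6.** *Outside a negligible event,*
$$\sup_y\big|G_n(y)-\Phi\big(\sqrt n(y-\hat\theta)/\hat\sigma\big)\big|\le C/\sqrt n.$$

*Proof.* Let $F(\theta)=\{\ell_n(\hat\theta)-\ell_n(\theta)\}/n$ and $z=\theta-\hat\theta$. We first show that, for a small constant $c$,
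$$F(\theta)=\frac{z^2}{2\hat\sigma^2}+O(|z|^3),\qquad|z|\le c.\tag{2.10}$$
Along the line $\hat\eta+tv_n$ we have $s=\hat\theta+t\hat\sigma^2+O(t^2)$. So $s=\theta$ at some $t=z/\hat\sigma^2+O(z^2)$. Taylor expansion of $\bar l_n$ along this line gives the upper bound in (2.10).

For the lower bound, we need only consider points $\hat\eta+w$ with $s=\theta$ at which $\bar l_n$ has dropped by $O(z^2)$. By (2.1), these have $|w|\le C|z|$. Then $\nabla s(\hat\eta)\cdot w=z+O(z^2)$, and by Cauchy–Schwarz the drop is
$$\tfrac12w^{\top}H_nw+O(|z|^3)\ge\frac{(\nabla s(\hat\eta)\cdot w)^2}{2\hat\sigma^2}-C|z|^3.$$
This proves (2.10).

For all $z$, (2.1) gives $F(\theta)\ge\rho\log(1+z^2)$. Therefore
$$\int\big|e^{-nF(\hat\theta+z)}-e^{-nz^2/(2\hat\sigma^2)}\big|dz\le C\int n|z|^3e^{-c'nz^2}dz+Ce^{-c'n}\le C/n.$$
The Gaussian term has total mass of order $n^{-1/2}$, and the lemma follows. □

*Proof of Theorem 2.1.* Put $c_j=(-1)^{j-1}\binom kj$. Then $\sum c_j=1$, and $\sum c_jj^r=0$ for $1\le r<k$. Apply Lemmas 2.4 and 2.5 to every block. The weighted linear terms of the blocks add up to $W$. A block of the $j$th partition has size $m=n/j+O(1)$, so $b_rm^{-r}=b_r(j/n)^r+O(\delta/n)$. It follows that
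$$\sqrt n\Big\{\bar\theta_j-\theta_0-\sum_{r=1}^{k-1}b_r(j/n)^r\Big\}-W$$
is $r_k$-stable. Multiplying by $c_j$ and summing cancels the terms in $b_r$. Thus $\Delta'=\sqrt n(\hat\theta^{(k)}-\theta_0)-W$ is $r_k$-stable.

By Lemma 2.4 and the product rule for stable statistics,
$$\sqrt n(\hat\theta^{(k)}-\theta_0)/\hat\sigma=W+\Delta,$$
with $\Delta$ again $r_k$-stable. By Lemma 2.6, $G_n^{(k)}(\theta_0)=\Phi(-W-\Delta)+O(n^{-1/2})$ outside a negligible event. The first assertion follows from (2.3). The second follows from Lemmas 2.4 and 2.6 and the bound
$$\sup_x\big|\Phi\{(x-W-\Delta')/\hat\sigma\}-\Phi(x-W)\big|\le C\big(|\Delta'|+|\hat\sigma^{-1}-1|\big).\qquad\square$$

**Remark 2.1.** The second assertion compares $G_n^{(k)}$ with a normal CD having the Cramér–Rao variance. So when $r_k\to0$, recentering loses no precision in the Pitman sense of [19, Definition 2.3].

**Remark 2.2.** Our conditions ask for more derivatives and moments than those of [19]. For growing $p$, (i) requires the information in one observation to be spread over all directions, as with vector observations. It does not cover regression with a scalar response and $p$ covariates.

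## 3. Log-concave exponential families

We return to Example 1.1 and write $\Sigma(\eta)=D^2\Lambda(\eta)$. The set $\mathcal E$ is open. The sample mean lies almost surely in the interior of the support, so the MLE and the MLEs under linear constraints exist for all $n$ and $p$; see Barndorff-Nielsen [2].

We use two further facts. First, linear images of log-concave vectors are log-concave, and a log-concave density $g$ on the line with mean $\mu$ and variance $\sigma^2$ satisfies
$$g(y)\le C\sigma^{-1}e^{-c|y-\mu|/\sigma};\tag{3.1}$$
see [5]. Second, Bizeul, Klartag and Lehec [4] establish the following in their proof of the Kannan–Lovász–Simonovits conjecture. There is a universal $K$ such that the $r$th cumulant tensor $\kappa_r$ of any log-concave vector with identity covariance satisfies
$$\|\kappa_r\|\le K^{(r-1)/2}(r-1)!,\qquad r\ge2.\tag{3.2}$$

### 3.1. The profile likelihood

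**Theorem 3.1.** *In any log-concave natural exponential family, let $\theta$ be a nonzero linear function of $\eta$, or of the mean $E_\eta X$. At every true value, (i)–(iii) hold with universal constants. Hence Theorem 2.1 holds with $C$ depending only on $k$.*

*Proof.* After an affine change of variables, $X$ has mean $0$ and covariance $I$ at the true value $\eta=0$. Up to an additive constant, $s=e\cdot\eta$ or $s=e\cdot\nabla\Lambda(\eta)$. We have $\zeta(\eta)=\eta\cdot X$ and $J=\Sigma$. The moment condition on $\nabla\zeta=X$ follows from (3.1). Every $f_\eta$ is log-concave, so standardizing it and using (3.2) gives
$$\|D^r\Lambda(\eta)\|\le C_r\|\Sigma(\eta)\|^{r/2}.$$

Suppose $\|\Sigma(a)-I\|\le\frac12$, and put $Y=X-\nabla\Lambda(a)$. By (3.1), $E_ae^{c|u\cdot Y|}\le C$ for unit vectors $u$. So for $|w|\le c/2$ we have $a+w\in\mathcal E$ and
$$u^{\top}\Sigma(a+w)u\le E_a\{(u\cdot Y)^2e^{w\cdot Y}\}\le C.$$
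This bounds all the $\|D^r\Lambda(a+w)\|$, and the case $r=3$ shows that $\Sigma$ is Lipschitz near $a$. Thus, for a universal $c_1>0$,
$$\|D^r\Lambda(a+w)\|\le C_r\quad(r\ge2),\qquad\Sigma(a+w)\succeq I/4,\qquad\text{if }|w|\le c_1.\tag{3.3}$$
Conditions (i) and (ii) follow for any $\rho\le\min(c_1,\frac12)$.

Now let $a\in U$ be stationary for $\bar l_m$, and put $w=\eta-a$ and $z=s(\eta)-s(a)$. The left side of (2.1) is the Kullback–Leibler divergence
$$\mathcal K=\Lambda(\eta)-\Lambda(a)-\nabla\Lambda(a)\cdot w=E_a\log(f_a/f_\eta).$$
By (3.3) and convexity, $\mathcal K\ge c\min(|w|^2,|w|)$. For small $\rho$, this gives (2.1) whenever $|z|\le C|w|$. That covers $s=e\cdot\eta$, and also $s=e\cdot\nabla\Lambda$ with $|w|\le c_1$.

In the remaining case $\mathcal K\ge c$, so only $|z|\ge4$ needs attention. The event $\{|e\cdot X-e\cdot\nabla\Lambda(a)|\le2\}$ has $P_a$-probability at least $\frac12$, by Chebyshev's inequality. Since (3.1) implies $g(y)\le C/|y-\mu|$, its $P_\eta$-probability is at most $C/|z|$. The data processing inequality gives $\mathcal K\ge\frac12\log|z|-C$. Together with $\mathcal K\ge c$, this proves (2.1) for a small universal $\rho$. □

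### 3.2. The modified profile likelihood

**Theorem 3.2.** *In any log-concave natural exponential family with $\eta=(\theta,\lambda)$, at every true value,*
$$\operatorname{err}(G_n^M)\le C\big(n^{-1/2}+p\,n^{-3/2}\big),$$
*where $C$ is universal.*

*Proof.* Since $2\delta\le n^{-1/2}+\sqrt n\delta^2$, it suffices to prove the bound $Cr_2$. We use Section 2 with $k=2$ and $s=e\cdot\eta$, and again assume that $n$ is large and $r_2\le1$.

Let $\eta(\theta)$ be the constrained MLE, and let $F$ be as in Lemma 2.6. Let $M(\theta)$ be half the log-determinant of $\Sigma(\eta(\theta))$ restricted to $e^\perp$. Then $G_n^M$ has density proportional to $e^{-nQ}$, where $Q=F-M/n$. Put
$$\sigma^2=e^{\top}\Sigma^{-1}e,\qquad b(\eta)=-\tfrac12\big\langle\Sigma^{-1},D^3\Lambda[\Sigma^{-1}e]\big\rangle.$$
We claim that, along the entire curve $\eta(\theta)$,
$$F''=\sigma^{-2},\quad|F'''|\le\frac C{\sigma^{3}},\quad|M'|\le\frac{C\sqrt p}\sigma,\quad|M''|\le\frac{C\sqrt p}{\sigma^2},\quad|\sigma^2M'+b|\le C\sigma.\tag{3.4}$$
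These statements are invariant under linear changes of coordinates and rescaling of $\theta$. So we may assume $\Sigma=I$ and $|e|=1$ at the point in question.

Let $\Pi$ be the projection onto $e^\perp$. Differentiating $e\cdot\eta(\theta)=\theta$ and $\Pi\nabla\Lambda(\eta(\theta))=\Pi\bar X$ gives $\eta'=e$ and $\eta''=-\Pi D^3\Lambda[e,e]$. From $F'=e\cdot(\nabla\Lambda-\bar X)$ we get $F''=1$ and $F'''=D^3\Lambda[e,e,e]$. Moreover,
$$2M'=\langle\Pi,D^3\Lambda[e]\rangle=-2b-D^3\Lambda[e,e,e],$$
$$2M''=\big\langle\Pi,D^4\Lambda[e,e]+D^3\Lambda[\eta'']\big\rangle-\big|\Pi D^3\Lambda[e]\Pi\big|^2.$$
As $|\Pi|\le\sqrt p$, (3.4) follows from (3.2).

In particular, $Q''=F''\{1+O(\delta)\}$, so $Q$ is convex on its whole domain. Outside a negligible event, $\hat\eta\in U$, and by (3.3) this domain contains $\hat\theta+z$ for $|z|\le c$. By (3.4), $|\sigma'|\le C$, and hence
$$Q'(\hat\theta)=-M'(\hat\theta)/n=O(\delta),\qquad Q''(\hat\theta+z)=\hat\sigma^{-2}+O(\delta+|z|).$$
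So the minimizer $\tilde\theta$ of $Q$ lies within $C\delta$ of $\hat\theta$, and
$$\tilde\theta=\hat\theta-b(\hat\eta)/n+O(n^{-1}+\delta^2).\tag{3.5}$$
For $|y|\le c/2$,
$$Q(\tilde\theta+y)-Q(\tilde\theta)=\frac{y^2}{2\hat\sigma^2}+O(\delta y^2+|y|^3).$$
For larger $|y|$, the left side is at least $c'|y|$ by convexity. Integrating as in Lemma 2.6, we obtain
$$\sup_y\big|G_n^M(y)-\Phi\big(\sqrt n(y-\tilde\theta)/\hat\sigma\big)\big|\le C\varepsilon.\tag{3.6}$$

Next we show that $b/\sqrt p$ is a test function. Let $\mathcal H$ be the class of maps $h$ on $U^+$ with $|D^rh|\le C_r$ for all $r\ge0$. By Leibniz's rule and (3.3), $\mathcal H$ is closed under inner products, and under $h\mapsto D^3\Lambda[h]$ for vector-valued $h$. It is also closed under $h\mapsto y=\Sigma^{-1}h$, for vector- or matrix-valued $h$. Indeed, differentiating $\Sigma y=h$ gives
$$|D^ry|\le4|D^rh|+C_r\sum_{j<r}|D^jy|.$$
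The constant maps $e$ and $I/\sqrt p$ lie in $\mathcal H$, and therefore so does $b/\sqrt p$.

By Lemma 2.4, $\{b(\hat\eta)-b(0)\}/\sqrt n$ is $\sqrt n\delta\varepsilon$-stable, and $\sqrt n\delta\varepsilon\le r_2$. At the pair $(L,0)$, the point $a(t)$ solves $\nabla\Lambda(a(t))=tX$. Hence $a''(0)=-D^3\Lambda(0)[X,X]$, and Lemma 2.5 gives $\beta_n=b(0)/n+O(\delta^2)$. Using Lemma 2.4 once more,
$$\sqrt n\{\hat\theta-b(\hat\eta)/n-\theta_0\}/\hat\sigma=W+\Delta,$$
where $\Delta$ is $r_2$-stable. The theorem follows from (2.3), (3.5) and (3.6). □

## 4. Sharpness of the ranges

**Theorem 4.1.** *Let $p_n$ be any sequence of dimensions. Take suprema over all log-concave natural exponential families on $\mathbb R^{p_n}$ with $\eta=(\theta,\lambda)$, and over all true values. For each fixed $k\ge1$,*
$$\sup\operatorname{err}(G_n^{(k)})\to0\iff p_n=o(n^{2-1/k}).$$
*Also, $\sup\operatorname{err}(G_n^M)\to0$ if and only if $p_n=o(n^{3/2})$.*

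*Proof.* Sufficiency follows from Theorems 3.1 and 3.2. For necessity, take $k=2$ in the case of $G_n^M$. If the stated condition fails, there is $c>0$ such that $p_n\ge\nu+1$ along a subsequence, where $\nu=\lfloor cn^{2-1/k}\rfloor$. Appending independent normal coordinates changes none of the procedures, so we may work in dimension $\nu+1$. Put $t_1=\sqrt\nu/(2n)$. Then $t_1\to0$, $\sqrt n\,t_1^k$ has a positive finite limit, and (2.2) holds for large $n$.

Let $V$ be the absolute value of a standard normal variable. Given $V$, let $Y\sim N(0,(1+V/\sqrt\nu)I_\nu)$. Up to a constant, the negative log-density of $(V,Y)$ is
$$\frac{v^2}2+\frac\nu2\log\Big(1+\frac v{\sqrt\nu}\Big)+\frac{|y|^2}{2(1+v/\sqrt\nu)},\qquad v>0.$$
The first two terms together have second derivative at least $\frac12$, and the third is jointly convex. So $(V,Y)$ is log-concave. The same is true of $X=(V+V',Y)$, where $V'$ is an independent $N(0,\kappa)$ variable.

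Let $\psi$ be the cumulant generating function of $V$. The family generated by $X$ has
$$\Lambda(\theta,\lambda)=\frac{\kappa\theta^2}2+\psi(\theta+t)+\frac{|\lambda|^2}2,\qquad t=\frac{|\lambda|^2}{2\sqrt\nu}.$$
The function $\psi'$ is positive and strictly increasing on $\mathbb R$, so it is not a polynomial. Choose $\theta_0$ with $\psi^{(k+1)}(\theta_0)\ne0$, and let $(\theta_0,0)$ be the true value. There the information matrix is block diagonal. The first coordinate of $X$ has a law not depending on $\nu$, with mean $x_0=\kappa\theta_0+\psi'(\theta_0)$ and variance $\omega=\kappa+\psi''(\theta_0)$.

Consider a block of size $m=n/j+O(1)$, with sample mean $(\bar x,\bar y)$. Given the latent $V$'s, $m|\bar y|^2/(1+\bar V/\sqrt\nu)$ is $\chi^2_\nu$. Hence
$$t_*:=\frac{|\bar y|^2}{2\sqrt\nu}=jt_1+O_p(1/n).$$
The likelihood equation for $\lambda$ is $\lambda\{1+\psi'(\theta+t)/\sqrt\nu\}=\bar y$. So, at the constrained MLE,
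$$t=t_*\{1+\psi'(\theta+t)/\sqrt\nu\}^{-2}\in[0,t_*].$$
Since $t_*/\sqrt\nu=O_p(1/n)$, it follows that, uniformly for $|\theta-\theta_0|\le1$,
$$t=jt_1+O_p(1/n),\qquad dt/d\theta=O_p(1/n).\tag{4.1}$$

Let $\Psi(x,t)$ be the smooth solution $\theta$ of $\kappa\theta+\psi'(\theta+t)=x$, and put $g(t)=\Psi(x_0,t)$. Then
$$g(t)-\theta_0=-\kappa^{-1}\{\psi'(g(t)+t)-\psi'(\theta_0)\}.$$
By the implicit function theorem, $g$ is smooth in $(t,1/\kappa)$ near $(0,0)$, and
$$g^{(k)}(0)=-\psi^{(k+1)}(\theta_0)/\kappa+O(\kappa^{-2}).$$
Fix $\kappa$ so large that $g^{(k)}(0)\ne0$.

The block MLE is $\Psi(\bar x,\hat t)$ with $0\le\hat t\le t_*$, so it is consistent. By (4.1), it equals $g(jt_1)+(\bar x-x_0)/\omega+o_p(n^{-1/2})$. Combining the blocks, with $\bar x$ now the mean of the full sample, gives
$$\hat\theta^{(k)}-\theta_0=(\bar x-x_0)/\omega+(-1)^{k-1}g^{(k)}(0)\,t_1^k+o_p(n^{-1/2}).$$
By Theorem 3.1 and Lemma 2.4, $\hat\sigma^2\to1/\omega$ in probability on the present scale. Lemma 2.6 now shows that $G_n^{(k)}(\theta_0)$ converges in law to $\Phi(Z+\mu)$, where $Z$ is standard normal and $\mu\ne0$. This limit is not uniform.

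For $G_n^M$ we have $k=2$, and so $\psi'''(\theta_0)\ne0$. With the derivatives of $\psi$ evaluated at $\theta+t$,
$$2M=(\nu-1)\log\Big(1+\frac{\psi'}{\sqrt\nu}\Big)+\log\Big(1+\frac{\psi'+2t\psi''}{\sqrt\nu}\Big).$$
By (4.1) with $j=1$, $M'(\theta)/n=t_1\psi''(\theta+t_1)+O_p(1/n)$. Therefore, uniformly near $\theta_0$,
$$\begin{aligned}Q'(\theta)&=\kappa\theta+\psi'(\theta+t_1)-t_1\psi''(\theta+t_1)-\bar x+O_p(1/n)\\&=\kappa\theta+\psi'(\theta)-\tfrac12t_1^2\psi'''(\theta)-\bar x+o_p(n^{-1/2}).\end{aligned}$$
Since $\tilde\theta=\hat\theta+O_p(\delta)$ is consistent,
$$\tilde\theta-\theta_0=\{\bar x-x_0+\tfrac12t_1^2\psi'''(\theta_0)\}/\omega+o_p(n^{-1/2}).$$
By (3.6), $G_n^M(\theta_0)$ also converges in law to $\Phi(Z+\mu)$ for some $\mu\ne0$. □

**Remark 4.1.** In this example the limiting coverage error is $2\Phi(|\mu|/2)-1$, and $|\mu|$ is proportional to $\lim\sqrt n\,\delta^k$. So the last term of $r_k$ has the correct order.

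**Remark 4.2.** With independent strata and $n$ observations in each, Sartori [18] finds that the profile likelihood tolerates $o(n)$ strata and its modification $o(n^3)$. The first range extends to all log-concave families. The second does not, and its exact replacement is $o(n^{3/2})$.

**Remark 4.3.** Theorem 4.1 concerns these likelihood-based CDs and is not a lower bound for all procedures. For a natural parameter, conditioning on the nuisance statistics gives an exact CD in any dimension, but requires the conditional law. The CD $G_n^{(k)}$ needs only likelihood maximization and one univariate integral, and it also applies to mean-value and nonlinear parameters.

## References

[1] Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Stat.* **8** 3077–3125.

[2] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

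[3] Barndorff-Nielsen, O. (1983). On a formula for the distribution of the maximum likelihood estimator. *Biometrika* **70** 343–365.

[4] Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[5] Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. Amer. Math. Soc.

[6] Burkholder, D. L. (1991). Explorations in martingale theory and its applications. *Lecture Notes in Math.* **1464** 1–66. Springer.

[7] Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13** 581–599.

[8] Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. *Ann. Statist.* **36** 1819–1853.

[9] Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *J. Roy. Statist. Soc. Ser. B* **49** 1–39.

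[10] Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Rev. Econ. Stud.* **82** 991–1030.

[11] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

[12] Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. *J. Econometrics* **192** 291–312.

[13] Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

[14] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[15] Laddha, A., Lee, Y. T. and Vempala, S. (2020). Strong self-concordance and sampling. *Proc. 52nd ACM Symposium on Theory of Computing*.

[16] Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

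[17] Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

[18] Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* **90** 533–549.

[19] Singh, K., Xie, M. and Strawderman, W. E. (2007). Confidence distribution (CD) – distribution estimator of a parameter. *IMS Lecture Notes Monogr. Ser.* **54** 132–150. arXiv:0708.0976.

[20] Tang, Y. and Reid, N. (2020). Modified likelihood root in high dimensions. *J. Roy. Statist. Soc. Ser. B* **82** 1349–1369.

[21] Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* **16** 262–270.
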